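\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Hardness of explainable time series tweaking\\ via reductions without padding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision of a time series classifier can be explained by exhibiting the fewest changes that overturn it. Karlsson, Rebane, Papapetrou and Gionis showed that finding these changes is \NP-hard for a majority vote of decision trees. Their proof relies on a variant of Hitting Set tailored to the majority threshold, while the standard alternative shifts the threshold by padding the ensemble with dummy trees. In this paper, we give a one-paragraph proof that needs neither device. It reduces from plain Vertex Cover, using one tree with at most two tests for each end of each edge. For shapelet forests on real-valued series, we give an equally short proof with no voting at all: it is \NP-hard to decide whether the prediction of a single shapelet tree can be changed, at any cost.
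\end{abstract}

\section{Introduction}
Tree ensembles, such as the random shapelet forest \cite{rsf}, classify time series accurately, but their decisions are hard to interpret. Karlsson et al.~\cite{source} proposed to explain a decision by \emph{tweaking} the series, that is, by changing it as little as possible until the predicted class changes. Their main theorem states that this problem is \NP-hard. It is stated for binary series and trees that inspect individual positions, and a closing remark extends it to real values and shapelets.

The only obstacle in such a proof is a mismatch of thresholds. Classical hard problems ask us to satisfy \emph{all} constraints, whereas an ensemble is persuaded by \emph{half} of its trees. The proofs known to us repair this mismatch in a separate step. We choose reductions in which it does not arise.

\subsection{Examples}
Both ideas can be seen on the graph with vertices $1,2,3$ and edges $\{1,2\}$ and $\{2,3\}$.

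\smallskip\noindent
\textbf{Example I: A time series as a vertex cover.}
Consider four trees that vote for class~1 under the respective conditions
\[
\begin{array}{ll}
X_1=1, \qquad & X_1=0 \text{ and } X_2=1,\\
X_2=1, \qquad & X_2=0 \text{ and } X_3=1.
\end{array}
\]
Each row casts one such vote if its edge is covered, and it never casts two. The series $(1,0,0)$ misses an edge and gets one vote. The series $(0,1,0)$ covers both edges and gets two votes, which is half of the ensemble.

\smallskip\noindent
\textbf{Example II: A time series as a path.}
Consider a shapelet tree which demands that the values $1$, $2$ and $3$ occur, and that the subsequences $(1,3)$ and $(3,1)$ do not. Among series of length three it accepts only $(1,2,3)$ and $(3,2,1)$, the Hamiltonian paths of the graph.

\subsection{List of contributions and organization}
We make two \textbf{contributions}:
\begin{itemize}
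\item we prove the theorem of \cite{source}, in its original model, by a single reduction with no intermediate problem, no weights and no dummy trees;
\item we prove hardness for real-valued series and shapelets using one tree, so that neither the vote nor the cost function plays any role.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:problem} fixes the definitions. Section~\ref{sec:proofs} contains our proofs, which Section~\ref{sec:eval} compares with the earlier ones. Section~\ref{sec:conclusions} concludes.

\section{Related Work}
\label{sec:related}
Early hardness results concern ensembles that add up numerical scores \cite{bonates,cui}. For example, Kantchelian et al.~\cite{kantchelian} reduce from 3-SAT and give each violated clause a large negative score. Mi\v{s}i\'c \cite{misic} reduces from Vertex Cover, with trees that count the chosen vertices and trees that penalize uncovered edges. Such penalties are not directly available in an unweighted vote.

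For the unweighted vote, Karlsson et al.~\cite{source} build one chain-shaped tree for each set of a Hitting Set instance. They need the variant in which at least half of the sets must be hit. Its hardness is attributed to an equivalence with Maximum Cover, which is not written out. Ates et al.~\cite{ates} use similar trees, but ask for a unanimous vote instead of a majority.

A second line of work uses \emph{padding}. Izza and Marques-Silva \cite{izza} encode a formula with $m$ terms by $m$ trees and add $m-1$ constant trees. Potyka et al.~\cite{potyka} add $m$ constant trees to $m$ clause trees, so that the vote is tied exactly at the satisfying assignments. Audemard et al.~\cite{audemard} state a general conversion from formulas to forests, and use the edge clauses of Vertex Cover to prove hardness of a different explanation problem. These constructions yield the simplest earlier proof that we know of, and they are the closest work to our first reduction.

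Moreover, hardness is known for trees of constant size \cite{ordyniak} and for approximate counterfactuals \cite{artelt}. Recently, Amadori et al.~\cite{amadori} used MAX-2-SAT to show that recognizing an explanation is hard with two tests per tree. We therefore claim no novelty for the statement of Theorem~\ref{thm:main}, only for its proof. The identity behind that proof, $a\vee b=a+(1-a)b$ for bits $a$ and $b$, is the standard way of splitting a disjunction into disjoint cases.

Finally, encoding a Hamiltonian path through the substrings of a string is a classical idea from the superstring problem \cite{gallant}, and required and forbidden substrings were studied together by Jiang and Li \cite{jiang}. Our second reduction carries these ideas over to shapelet trees, for which we know of no earlier single-tree hardness result.

\section{Problem formulation}
\label{sec:problem}
We use the models of \cite{source}. A \emph{time series} of length $n$ is a sequence $\cX=(X_1,\ldots,X_n)$ of real numbers.

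\begin{definition}\textbf{(Position model)}
All series take values in $\{0,1\}$. Each non-leaf node of a tree names a position $i$ and tests whether $X_i=1$.
\end{definition}

\begin{definition}\textbf{(Shapelet model)}
Series are real-valued. Each non-leaf node holds a series $\cS$ of length $\ell\le n$, called a \emph{shapelet}, and a threshold $\theta$. It tests whether some $\ell$ consecutive entries of $\cX$ are within Euclidean distance $\theta$ of $\cS$. For $\theta=0$, it tests whether $\cS$ \emph{occurs} in $\cX$.
\end{definition}

\begin{definition}\textbf{(Ensemble prediction)}
An \emph{ensemble} $\cR$ is a list of binary decision trees whose leaves are labeled with one of two classes. It predicts the class chosen by most trees. We call the class that wins ties class~1. Hence $f(\cX,\cR)=1$ if at least half of the trees vote~1, and $f(\cX,\cR)=0$ otherwise.
\end{definition}

This is the tie rule implicit in the proof of \cite{source}. As we note after Theorem~\ref{thm:main}, the result does not depend on it.

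\begin{problem}\label{prob:tweak}\textbf{(Explainable time series tweaking)}
Given a series $\cT$ and an ensemble $\cR$, find a series $\cX$ of the same length, with $f(\cX,\cR)\neq f(\cT,\cR)$, that differs from $\cT$ in the fewest positions.
\end{problem}

Any such $\cX$ with $f(\cX,\cR)\neq f(\cT,\cR)$, optimal or not, is called \emph{successful}. The decision version asks whether $k$ changes suffice. The \emph{Euclidean version} minimizes the Euclidean distance between $\cT$ and $\cX$ instead.

The only external facts we use are that the following two problems are \NP-complete \cite[GT1 and GT39]{gj}.
\begin{itemize}
\item \emph{Vertex Cover}: given a graph with at least one edge and an integer $k$, is there a set of at most $k$ vertices that contains an end of every edge?
\item \emph{Hamiltonian Path}: given a graph with at least two vertices, can the vertices be ordered so that consecutive ones are adjacent?
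\end{itemize}

\section{Explainable time series tweaking}
\label{sec:proofs}
We first prove the main theorem of \cite{source} and then turn to shapelets. The two proofs are independent.

\subsection{\NP-hardness}

\begin{theorem}\label{thm:main}
Problem~\ref{prob:tweak} is \NP-hard in the position model, even if every tree has at most two non-leaf nodes.
\end{theorem}

\begin{IEEEproof}
Take a Vertex Cover instance with vertices $1,\ldots,n$, with $m\ge1$ edges, and with bound $k$. Let $\cT$ consist of $n$ zeros. For each edge $\{u,v\}$ with $u<v$, put two trees into $\cR$, which vote~1 exactly when, respectively,
\[
X_u=1, \qquad\qquad X_u=0 \text{ and } X_v=1 .
\]
These two trees together cast one vote for class~1 if $X_u=1$ or $X_v=1$, and none otherwise. So at least half of the $2m$ trees vote~1 if and only if the set $C=\{i: X_i=1\}$ covers all $m$ edges. In particular, $\cT$ has class~0. Since $C$ is the set of changed positions, $k$ changes suffice if and only if there is a vertex cover of size at most $k$.
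\end{IEEEproof}

This completes the proof of the main theorem. Two variations follow at once.

\smallskip\noindent
\textbf{Other tie rules.}
To avoid ties altogether, append one tree that always votes~1. There are then $2m+1$ trees, and class~1 has a strict majority exactly when all edges are covered.

\smallskip\noindent
\textbf{Real values and Euclidean cost.}
For real-valued series, read $X_i=1$ as $X_i\ge1$, and $X_i=0$ as $X_i<1$. Then $\cX$ is successful exactly when $C=\{i:X_i\ge1\}$ is a vertex cover. It has at least $|C|$ changes and lies at distance at least $\sqrt{|C|}$ from $\cT$, and the indicator series of $C$ attains both bounds. Minimizing either cost therefore yields a minimum vertex cover.

\subsection{\NP-hardness for a single shapelet tree}
A shapelet test looks for a match anywhere in the series, not at a named position. Hence Theorem~\ref{thm:main} is not literally a special case of the shapelet problem, and we give a direct proof.

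\begin{theorem}\label{thm:shapelet}
In the shapelet model, it is \NP-hard to decide whether a successful series exists, even for one tree whose shapelets have length at most two. Hence Problem~\ref{prob:tweak} and its Euclidean version are \NP-hard for such a tree.
\end{theorem}

\begin{IEEEproof}
Take a graph with vertices $1,\ldots,n$, where $n\ge2$, and let $\cT$ consist of $n$ zeros. The tree checks the following conditions one after another, each with threshold~$0$:
\begin{itemize}
\item the shapelet $(v)$ occurs, for every vertex $v$;
\item the shapelet $(u,v)$ does not occur, for every ordered pair of distinct non-adjacent vertices.
\end{itemize}
It outputs~0 at the first failed check, and~1 if none fails. There are at most $n^2$ checks, and $\cT$ has class~0. A series of length $n$ passes the first group exactly when it is an ordering of the vertices. An ordering passes the second group exactly when consecutive vertices are adjacent. So the successful series are precisely the Hamiltonian paths.
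\end{IEEEproof}

Every successful series here has $n$ changes and lies within distance $n^2$ of $\cT$, so these numbers serve as budgets in the decision versions. Note that the tree has only one leaf of class~1. Thus, even steering a series down one prescribed decision path, which is the basic step of the heuristics in \cite{source}, is \NP-hard.

\smallskip\noindent
\textbf{Positive thresholds.}
Exact matching is not essential. Use threshold $1/3$ in the first group and $1/2$ in the second. The series $\cT$ still fails. A Hamiltonian path still passes, since distinct integer pairs are at distance at least~$1$. Conversely, an accepted series has exactly one entry in each of the $n$ disjoint intervals $[v-1/3,\,v+1/3]$, so it rounds to an ordering of the vertices. If $v$ follows $u$ in this ordering, the corresponding two entries are within distance $\sqrt2/3<1/2$ of $(u,v)$. Hence $u$ and $v$ are adjacent.

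\section{Evaluation}
\label{sec:eval}

\subsection{Comparison with earlier proofs}
Table~\ref{tab:summary} shows how each argument passes from ``all constraints'' to the prediction of the ensemble.

\begin{table}[t]
\centering
\caption{How each reduction meets the voting threshold.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Proof} & \textbf{Starts from} & \textbf{Extra device}\\
\midrule
\cite{source} & half Hitting Set & a second reduction\\
\cite{kantchelian} & 3-SAT & weighted leaves\\
\cite{izza,potyka} & DNF or CNF formulas & about $m$ dummy trees\\
\midrule
Theorem~\ref{thm:main} & Vertex Cover & none\\
Theorem~\ref{thm:shapelet} & Hamiltonian Path & none (no vote)\\
\bottomrule
\end{tabular}
\end{table}

Compared with \cite{source}, our first proof removes the intermediate problem, the obligation to prove it hard, and the trees of unbounded depth. Compared with a padded reduction from satisfiability, it removes the dummy trees, the handling of signed literals, and the need to supply a falsifying assignment as the starting series. The fraction one half appears only because an edge has two ends.

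The gain over padding is modest, since that argument is already short. If one specializes padding to Vertex Cover, the last two items also disappear and the lengths are similar. What our proof then saves is the dummy trees, not instance size. In the shapelet model the gain is larger, because the vote disappears from the proof entirely.

\subsection{Limits of further simplification}
Unless $\mathbf{P}=\NP$, a reduction in the position model can use neither smaller trees nor a bounded number of them. Both facts are known \cite{wang,ordyniak}, and we recall the reasons.

If each tree has at most one test, then flipping a position changes the number of votes for the desired class by an amount that does not depend on the other positions. Flipping positions in decreasing order of this gain is optimal.

If there are $r$ trees with at most $L$ leaves each, we can try all of the at most $L^r$ choices of one leaf per tree. We discard a choice if its paths contradict each other or its vote leaves the prediction unchanged. The cost of any other choice is the number of positions where its paths disagree with $\cT$, and the cheapest one is optimal. For fixed $r$ this takes polynomial time.

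\section{Conclusions}
\label{sec:conclusions}
We have given two direct proofs that explainable time series tweaking is \NP-hard. With position tests, two mutually exclusive trees per edge make the successful series coincide with the vertex covers of a graph. With shapelet tests, a single decision path makes them coincide with its Hamiltonian paths. As in \cite{source}, the ensemble is an arbitrary input. Future work could ask whether equally short proofs exist for forests produced by a specific training procedure, or for normalized and elastic shapelet distances.

\end{document}
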